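# Monoidal Cuts without the Auxiliary Binary Variable: Exact Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fischer and Pfetsch showed that the monoidal cut of a two-term disjunction is a mixed-integer rounding cut, once the disjunction is modeled with an auxiliary binary variable. We determine what is lost without that variable. Starting from a polytope, we admit all cuts that follow from integrality alone and count the rounds of unstrengthened disjunctive cuts. With the initial violation normalized to one, we compute the exact worst-case violation of the monoidal cut after $k$ rounds, as a function of the bounds on the two terms. For the bounds given by a complementarity constraint, one round suffices. For all other bounds, the worst-case violation stays positive and decays either geometrically or like $1/k$. In the latter two cases, problems whose $N$ integer variables are binary need exactly $\binom{N}{\lfloor N/2\rfloor}$ disjunctive cuts in the worst case. Finally, we show that the same three regimes occur for any number of terms.

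## 1 Introduction

Let $V$ be a finite set, partitioned into $I$ and $J$, and let $P\subseteq\mathbb R^V_+$ be a polytope. We call $x\in P$ *feasible* if

$$\bigvee_{j\in D}\bigl(d_j^\top x\ge 1\bigr),\qquad x\in\mathbb Z^I\times\mathbb R^J, \tag{1}$$

where $D=\{1,\dots,q\}$ and $q\ge2$. With $s_j(x):=1-d_j^\top x$, term $j$ reads $s_j(x)\le0$.

Given upper bounds $s_j\le u_j$, Balas and Jeroslow [2] combined the two conditions in (1) into one inequality, the monoidal cut. For $q=2$, Fischer and Pfetsch [10, Theorem 3.3] identified it as a mixed-integer rounding (MIR) cut. Their proof introduces a binary variable that selects the term. This variable cancels in the rounding step, so it may appear to be only a device of the proof. The point matters for solvers that enforce disjunctions directly. Can they obtain the monoidal cut from their general mixed-integer cuts together with unstrengthened disjunctive cuts?

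We show that in general they cannot. A small example is

$$\begin{gathered}|y_1-y_2|\le t\le 1,\qquad y_1\in\{0,1,2\},\quad y_2\in\{0,1\},\\ t-y_1+y_2\ge1\quad\vee\quad t+y_1-y_2\ge1 .\end{gathered} \tag{2}$$

Its monoidal cut is $t\ge1$. However, $k$ rounds of disjunctive cuts yield only $t\ge k/(k+1)$, even if the relaxation is replaced by its mixed-integer hull before and after each round.

Our main result, Theorem 3.4, gives the exact worst case for two terms, when the cut is most violated at the origin. The answer depends on *lower* bounds $s_j\ge-\ell_j$, although these do not enter the cut. The worst-case violation after $k\ge1$ rounds

- is zero if $\ell_1=\ell_2=0$, as for complementarity constraints;
- is positive and decays geometrically if $\ell_1<u_1$, $\ell_2<u_2$, and $\ell\neq0$;
- is of order $1/k$ otherwise, and equals $(u_1+u_2)/(u_1+u_2+2k)$ if no lower bounds are given.

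Thus, among all choices of bounds, only those of a complementarity constraint always allow one to do without the auxiliary variable.

Monoidal strengthening has been developed further by, among others, Balas and Qualizza [3] and Kazachkov and Balas [12]. Closer to our question is the work on imposing nonconvex conditions one at a time. Balas [1] proved that this gives the convex hull for facial disjunctions, which underlies the first case above. Balas, Tama, and Tind [4] studied when it does so in general. For general integer variables, Owen and Mehrotra [14] showed that cuts from single-variable disjunctions converge in the limit. Basu et al. [5] gave low-dimensional examples in which infinitely or exponentially many such cuts are needed. Cook, Kannan, and Schrijver [6] found an inequality of infinite split rank, and we use their technique of following a point that survives each round. Dash, Günlük, and Hildebrand [8] studied how auxiliary binary variables strengthen split cuts. The lower bounds in [5, 6] concern restricted families of mixed-integer cuts. Ours admit every cut that follows from integrality, and for two terms they are matched exactly by upper bounds. We are not aware of an earlier comparison of this kind for monoidal cuts.

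Section 2 recalls the monoidal cut and defines derivations. Section 3 treats two-term disjunctions, and Section 4 treats binary variables. Section 5 covers any number of terms, as well as pure integer problems.

## 2 Monoidal Cuts and Derivations in the Original Space

An *instance* consists of $P$, the conditions (1), and numbers $u_j>0$ with $s_j\le u_j$ on $P$. Let $M:=\{m\in\mathbb Z^D:\sum_j m_j\ge0\}$.

**Theorem 2.1** (Balas and Jeroslow [2])**.** *All feasible points satisfy the monoidal cut $\bar\delta^\top x\ge1$, where*

$$\bar\delta_\nu:=\begin{cases}\min\limits_{m\in M}\ \max\limits_{j\in D}\ (d_{j\nu}+u_jm_j),&\nu\in I,\\[4pt] \max\limits_{j\in D}\ d_{j\nu},&\nu\in J.\end{cases} \tag{3}$$

For each $\nu\in I$, fix a minimizer $m^\nu$ in (3). Decreasing an entry does not increase the maximum, so we may assume $\sum_j m^\nu_j=0$. Define

$$\tau(x):=1-\bar\delta^\top x,\qquad \mu_j(x):=\sum_{\nu\in I}m_j^\nu\,x_\nu\quad(j\in D).$$

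The monoidal cut is $\tau\le0$, and $\sum_j\mu_j=0$. We often omit the argument $x$. Points of $\mathbb Z^I\times\mathbb R^J$ are called *mixed-integer*.

**Lemma 2.2.** *On $P$, we have*

$$\tau\le s_j-u_j\mu_j\le u_j(1-\mu_j)\qquad\forall\,j\in D. \tag{4}$$

*At a mixed-integer point of $P$ with $\tau>0$, all $\mu_j$ vanish.*

*Proof.* Inequality (4) follows from (3), $x\ge0$, and $s_j\le u_j$. If $\tau>0$, it gives $\mu_j<1$ for all $j$. Integers below one that sum to zero are all zero. □

For a polytope $Q\subseteq P$, let

$$\mathcal I(Q):=\operatorname{conv}\bigl(Q\cap(\mathbb Z^I\times\mathbb R^J)\bigr),\qquad \mathcal D(Q):=\operatorname{conv}\bigcup_{j\in D}\{x\in Q:s_j(x)\le0\}.$$

An *integrality cut* for $Q$ is any linear inequality valid for $\mathcal I(Q)$. Examples are the split cuts, which are equivalent to MIR cuts [7, 13]. A *disjunctive cut* for $Q$ is any linear inequality valid for $\mathcal D(Q)$. This covers the unstrengthened cuts from every simplex tableau and from the cut generating linear program.

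A *derivation* starts from $P$ and has finitely many steps. Each step adds finitely many integrality cuts or finitely many disjunctive cuts for the current polytope. Steps of the second kind are called *rounds*. No step removes a feasible point. Put

$$P_0:=\mathcal I(P),\qquad P_{k+1}:=\mathcal I(\mathcal D(P_k)).$$

Both operators are monotone and $\mathcal I$ is idempotent. Hence $P_k$ is the smallest polytope that a derivation with $k$ rounds can produce. We measure progress by the violation

$$\operatorname{viol}(Q):=\max\bigl(\{0\}\cup\{\tau(x):x\in Q\}\bigr).$$

An instance is *normalized* if $0\in P$ and $\tau\le1$ on $P$. Then $u_j\ge1$ and $\operatorname{viol}(P_0)=1$. This holds, for example, if $x$ is the vector of nonbasic variables at a vertex and $\bar\delta\ge0$.

Let $u_j\ge1$ and $0\le\ell_j\le u_j$ for $j\in D$. An instance with upper bounds $u$ has *type* $(u,\ell)$ if $s_j\ge-\ell_j$ holds on $P$ for every $j$ with $\ell_j<u_j$. The value $\ell_j=u_j$ thus means that no lower bound is assumed. The quantity we study is

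$$h_k(u,\ell):=\sup\{\operatorname{viol}(P_k):\text{ normalized instances of type }(u,\ell)\}.$$

**Remark 2.3.** Normalization only fixes the scale. If an arbitrary instance has $h:=\operatorname{viol}(P_0)>0$, then $h\le\min_j u_j$ by Lemma 2.2. Replace $P$ by $P_0$ and divide $\tau$, $s_j$, $u_j$, $\ell_j$ by $h$. This preserves (4) and gives $\tau\le1\le u_j$, which is all that our upper bounds on $h_k$ use from normalization.

In the examples, we evaluate (3) with the following observation.

**Lemma 2.4.** *Let $\nu\in I$, and suppose that $d_{j\nu}=\gamma-u_j\hat m_j$ for all $j$, where $\gamma\in\mathbb R$, $\hat m\in\mathbb Z^D$, and $\sum_j\hat m_j=0$. Then $\hat m$ is a minimizer in (3) and $\bar\delta_\nu=\gamma$.*

*Proof.* The choice $\hat m$ gives the value $\gamma$. Every $m\in M$ has an entry $m_j\ge\hat m_j$ and therefore gives at least $\gamma$. □

## 3 Two-Term Disjunctions

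In this section, $q=2$, and we write $\mu:=\mu_1=-\mu_2$. By (4), we have $\tau\le0$ at all points of $P$ with $|\mu|\ge1$.

For a complementarity constraint between two nonnegative basic variables, $s_1$ and $s_2$ are positive multiples of these variables. In this case, three cuts replace the auxiliary variable.

**Proposition 3.1.** *Suppose that $s_1,s_2\ge0$ on $P$. Then $\tau\le s_1$ and $\tau\le s_2$ are split cuts for $P$. Once they are added, the monoidal cut is a disjunctive cut.*

*Proof.* Consider the split $\mu_j\le-1\vee\mu_j\ge0$. On the first side, $\tau\le0\le s_j$. On the second, $\tau\le s_j$ by (4). After both cuts are added, each term $s_j\le0$ implies $\tau\le0$. □

Now let $\ell\ne0$. For $r\ge0$, define

$$g_j(r):=\frac{\ell_j}{1+(u_j-\ell_j)\,r},\qquad \Phi(r):=r+\frac1{g_1(r)+g_2(r)}, \tag{5}$$

and let $r_0:=0$ and $r_{k+1}:=\Phi(r_k)$. We will show that $h_k(u,\ell)=1/(1+2r_k)$.

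### 3.1 A Derivation

**Lemma 3.2.** *Every normalized two-term instance of type $(u,\ell)$, $\ell\neq0$, has a derivation with $k$ rounds that reduces the violation to at most $1/(1+2r_k)$. Its integrality cuts are split cuts. Each round has at most three cuts, and only one if $\ell=u$.*

*Proof.* For $x\in P$, let $a=a(x)$ be the largest real number such that $a$ and $b:=a-\mu$ satisfy

$$\tau+a+b\le1,\qquad \tau+u_1a-\ell_1b\le s_1,\qquad \tau-\ell_2a+u_2b\le s_2 . \tag{6}$$

After substituting for $b$, the coefficients of $a$ are $2$, $u_1-\ell_1$, and $u_2-\ell_2$. A condition with coefficient zero is an instance of (4) and holds automatically. Hence $a$ is the minimum of at most three affine functions, and it is affine if $\ell=u$. Each inequality in $a$ and $b$ that we add below bounds $a$ from below by an affine function. It therefore amounts to at most three linear inequalities, and to one if $\ell=u$.

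We claim that

$$a\ge0\ \text{ if }\mu\le-1\text{ or }\mu\ge0,\qquad b\ge0\ \text{ if }\mu\le0\text{ or }\mu\ge1. \tag{7}$$

By symmetry, it suffices to prove the first statement. We check that the pair $(0,-\mu)$ satisfies (6).

- The first condition is $\tau\le1+\mu$. For $\mu\ge0$, it follows from $\tau\le1$. For $\mu\le-1$, we have $\tau\le u_2(1+\mu)\le1+\mu$.
- The second is $\tau+\ell_1\mu\le s_1$. It follows from (4) if $\mu\ge0$ or $\ell_1=u_1$. Otherwise, $\tau\le0$ and $\ell_1\mu\le-\ell_1\le s_1$.
- The third is $\tau-u_2\mu\le s_2$, which is (4).

We now derive

$$a\ge r\tau,\qquad b\ge r\tau \tag{8}$$

successively for $r=r_0,\dots,r_k$. For $r=0$, these are split cuts by (7).

Suppose that (8) holds on the current polytope, and write $g_j=g_j(r)$. At its points with $s_1\le0$, we obtain from (6) and (8) that

$$0\ge\tau+u_1r\tau-\ell_1b=\bigl(1+(u_1-\ell_1)r\bigr)\tau-\ell_1(b-r\tau).$$

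Thus $\tau\le g_1(b-r\tau)$. Similarly, $s_2\le0$ implies $\tau\le g_2(a-r\tau)$. Both right hand sides are nonnegative by (8), so one round gives

$$\tau\le g_1(b-r\tau)+g_2(a-r\tau). \tag{9}$$

If $\mu\ge0$, then $b\le a$, and (9) yields $a\ge\Phi(r)\tau$. If $\mu\le-1$, then $a\ge0\ge\Phi(r)\tau$. Hence $a\ge\Phi(r)\tau$ is obtained by split cuts. By symmetry, so is $b\ge\Phi(r)\tau$.

Finally, (8) for $r=r_k$ and the first condition in (6) give $(1+2r_k)\tau\le1$. □

### 3.2 Instances

Let $\sigma\in\{-1,1\}^N$ and $c\in\mathbb Z^N_+$. We use integer variables $y\in\mathbb Z^N$ and continuous variables $z=(t,w_1,w_2)$. The disjunction and the polytope $P$ are given by

$$\begin{gathered}s_1=1-t+u_1\sigma^\top y+w_1,\qquad s_2=1-t-u_2\sigma^\top y+w_2,\\ 0\le y\le c,\qquad 0\le t\le1,\qquad w\ge0,\qquad -\ell_j\le s_j\le u_j\quad(j=1,2).\end{gathered} \tag{10}$$

By Lemma 2.4, the monoidal cut is $t\ge1$. The instance is normalized and has type $(u,\ell)$. Put

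$$z^+:=(1,\,0,\,u_2-\ell_2),\qquad z^-:=(1,\,u_1-\ell_1,\,0).$$

For $y$ with $\sigma^\top y=0$ and for $r\ge0$, define the segment

$$S(y,r):=\Bigl\{\bigl(y,\ \theta\,(z^++z^-)\bigr):\ \frac r{1+2r}\le\theta\le\frac12\Bigr\}.$$

At its endpoint $p(y,r)$ with $\theta=r/(1+2r)$, we have

$$\tau=\frac1{1+2r},\qquad s_j=\frac{1+(u_j-\ell_j)r}{1+2r}. \tag{11}$$

At the other endpoint, $t=1$ and $s_j=(u_j-\ell_j)/2$. In particular, $S(y,0)\subseteq P$ if $0\le y\le c$.

**Lemma 3.3.** *Let $Q\subseteq P$ be a polytope containing all feasible points of (10). Let $y=(y^++y^-)/2$, where $y^\pm$ are integral, $0\le y^\pm\le c$, and $\sigma^\top y^\pm=\pm1$. If $S(y,r)\subseteq Q$, then $S(y,\Phi(r))\subseteq\mathcal D(Q)$.*

*Proof.* At $x^+:=(y^+,z^+)$ we have $(s_1,s_2)=(u_1,-\ell_2)$, and at $x^-:=(y^-,z^-)$ we have $(s_1,s_2)=(-\ell_1,u_2)$. Both points are feasible. Their midpoint is the endpoint of $S(y,\Phi(r))$ with $\theta=1/2$, which therefore lies in $\mathcal D(Q)$.

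For the other endpoint, write $g_j=g_j(r)$ and $g=g_1+g_2$. By (11), the weighted average of $p(y,r)$ and $x^-$ with weights $(1+2r)g_1$ and $1$ has $s_1=0$. Likewise, the weighted average of $p(y,r)$ and $x^+$ with weights $(1+2r)g_2$ and $1$ has $s_2=0$. Both averages lie in $Q$.

Consequently, $\mathcal D(Q)$ contains the weighted average of $p(y,r)$, $x^+$, $x^-$ with weights $(1+2r)g$, $1$, $1$. Its $y$-part is $y$, and its $z$-part is

$$\frac{gr+1}{(1+2r)g+2}\,(z^++z^-)=\frac{\Phi(r)}{1+2\Phi(r)}\,(z^++z^-).$$

This point is $p(y,\Phi(r))$. □

The two lemmas determine the worst case.

**Theorem 3.4.** *Let $q=2$ and $\ell\ne0$. Then, for all $k\ge0$,*

$$h_k(u,\ell)=\frac1{1+2r_k}>0 .$$

*One instance with two integer and three continuous variables attains this value for every $k$. In particular, no derivation yields its monoidal cut.*

*Proof.* Lemma 3.2 gives the upper bound. For the lower bound, take (10) with $\sigma=(1,-1)$ and $c=(2,1)$. Let $y=(1,1)$, $y^+=(2,1)$, and $y^-=(0,1)$. All points of $S(y,r)$ are mixed-integer, so $\mathcal I$ never removes them. Lemma 3.3 and induction give $S(y,r_k)\subseteq P_k$, and (11) completes the proof. □

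If $\ell=u$, all points used above have $w=0$, so $w$ can be deleted. Example (2) is the case $\ell=u=(1,1)$.

**Corollary 3.5.** *Let $q=2$, $\ell\neq0$, $\lambda_j:=\ell_j/u_j$, and $h_k:=h_k(u,\ell)$.*

*(a) If $\lambda_1,\lambda_2<1$, then*
$$\lim_{k\to\infty}\frac{h_{k+1}}{h_k}=\frac{\lambda_1+\lambda_2-2\lambda_1\lambda_2}{1-\lambda_1\lambda_2}\in(0,1).$$

*(b) Otherwise, $k\,h_k$ tends to $\frac12\sum_{j:\lambda_j=1}u_j$. If $\ell=u$, then $h_k=\dfrac{u_1+u_2}{u_1+u_2+2k}$.*

*Proof.* Since $g_j\le\ell_j$, we have $r_k\to\infty$. In case (a), $r\,g_j(r)\to\lambda_j/(1-\lambda_j)$. Hence

$$\frac{r_{k+1}}{r_k}\to1+\Bigl(\frac{\lambda_1}{1-\lambda_1}+\frac{\lambda_2}{1-\lambda_2}\Bigr)^{-1}=\frac{1-\lambda_1\lambda_2}{\lambda_1+\lambda_2-2\lambda_1\lambda_2}.$$

In case (b), $g_j$ is constantly $u_j$ if $\lambda_j=1$ and tends to zero otherwise. Thus $r_{k+1}-r_k\to1/\sum_{j:\lambda_j=1}u_j$. For $\ell=u$, we have $r_k=k/(u_1+u_2)$. □

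Even for complementarity constraints, the order of the cuts in Proposition 3.1 matters. Take (10) with $\sigma=(1,-1)$, $c=(2,1)$, $u=(2,2)$, and $\ell=0$. The two points with $y=(1\pm\frac12,1)$ and $z=0$ lie in $P$ and satisfy the disjunction. Their midpoint is mixed-integer and has $\tau=1$. Hence $\operatorname{viol}(\mathcal I(\mathcal D(P)))=1$, whereas $\operatorname{viol}(\mathcal D(\mathcal I(P)))=0$.

## 4 Binary Variables

The proof of Theorem 3.4 uses an integer point that is the midpoint of two others. This cannot occur with binary variables, and there one round always suffices. We therefore count individual cuts. Let $B_N:=\binom N{\lfloor N/2\rfloor}$.

**Lemma 4.1** (Erdős [9])**.** *If $\gamma\in\mathbb R^N$ has no zero entry, then $\gamma^\top\xi=0$ has at most $B_N$ solutions $\xi\in\{0,1\}^N$.*

The lower bound below uses a midpoint argument in the manner of the hiding sets of Kaibel and Weltge [11].

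**Theorem 4.2.** *Consider instances with $|I|=N\ge1$ and $x_I\in[0,1]^I$ on $P$.*

*(a) For any number of terms, the monoidal cut has a derivation with one round of at most $B_N$ disjunctive cuts.*

*(b) For every two-term type $(u,\ell)$ with $\ell\ne0$, there is a normalized instance of this type with the following property. Every derivation with $k$ rounds and fewer than $B_N$ disjunctive cuts in total leaves a violation of at least $1/(1+2r_k)$.*

*Proof.* (a) Let $I':=\{\nu\in I:m^\nu\ne0\}$, and let $\Xi$ be the set of all $\xi\in\{0,1\}^{I'}$ with $\sum_{\nu\in I'}\xi_\nu m^\nu=0$. Some linear functional is nonzero on every $m^\nu$, $\nu\in I'$. Applying it to this equation and using Lemma 4.1 gives $|\Xi|\le B_{|I'|}\le B_N$.

Let $L:=\max_{j,\nu}u_j|m^\nu_j|$. For $\xi\in\Xi$, consider

$$\tau(x)\le L\,\|x_{I'}-\xi\|_1, \tag{12}$$

which is a linear inequality on $P$. If $s_j(x)\le0$, then (4) gives

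$$\tau(x)\le-u_j\mu_j(x)=-u_j\sum_{\nu\in I'}m_j^\nu(x_\nu-\xi_\nu)\le L\,\|x_{I'}-\xi\|_1 .$$

Thus (12) is a disjunctive cut. A mixed-integer point of $P$ with $\tau>0$ has $x_{I'}\in\Xi$ by Lemma 2.2, so it violates one of these cuts. After they are added, $\tau\le0$ is an integrality cut.

(b) Take (10) with $c=(1,\dots,1)$ and with $\lceil N/2\rceil$ entries of $\sigma$ equal to $1$. By Vandermonde's identity, $Y:=\{y\in\{0,1\}^N:\sigma^\top y=0\}$ has $B_N$ elements.

At a stage of the derivation at which $i$ rounds have been performed, call $y\in Y$ *alive* if $S(y,r_i)$ lies in the current polytope. Initially, all of $Y$ is alive. Integrality cuts keep every alive point alive. We show that a round loses at most one alive point per cut.

Let $Q$ be the polytope before round $i+1$. For alive $y$, we have $S(y,r_{i+1})\subseteq S(y,r_i)\subseteq Q$. So $y$ is lost only if a cut of this round is violated somewhere on $S(y,r_{i+1})$. Suppose that one cut is violated on both $S(y,r_{i+1})$ and $S(y',r_{i+1})$, where $y\ne y'$ are alive. By averaging, it is also violated somewhere on $S(\bar y,r_{i+1})$, where $\bar y:=(y+y')/2$.

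Choose a coordinate in which $y$ and $y'$ differ, and exchange their entries there. This gives binary vectors $y^\pm$ with $\sigma^\top y^\pm=\pm1$ and midpoint $\bar y$. Moreover, $S(\bar y,r_i)\subseteq Q$ by convexity. Lemma 3.3 yields $S(\bar y,r_{i+1})\subseteq\mathcal D(Q)$, which contradicts the validity of the cut for $\mathcal D(Q)$.

With fewer than $B_N$ disjunctive cuts, some $y$ is alive at the end. The claim follows from (11). □

For two terms and $\ell=u$, Lemma 3.2 and Theorem 4.2 settle every budget. With $k$ optimally chosen disjunctive cuts, the worst-case violation over normalized instances with $N$ binary variables is

$$\frac{u_1+u_2}{u_1+u_2+2k}\quad\text{for }k<B_N,\qquad\qquad 0\quad\text{for }k\ge B_N .$$

For $u=(1,1)$, the hard instance needs only one continuous variable and has all coefficients in $\{0,\pm1\}$. With the auxiliary variable, a single MIR cut replaces these $\Theta(2^N/\sqrt N)$ disjunctive cuts.

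## 5 Arbitrary Disjunctions

We now allow any $q\ge2$. In the setting of Theorem 2.1, where only upper bounds are known, the worst case again has a closed form. Let

$$R:=\frac{q-1}{q}\sum_{j\in D}u_j .$$

**Theorem 5.1.** *For all $k\ge0$, we have $h_k(u,u)=R/(R+k)$. One disjunctive cut per round suffices to reach this bound.*

*Proof.* Let $\Psi(h):=Rh/(R+h)$. Since $1/\Psi(h)=1/h+1/R$, applying $\Psi$ to $1$ a total of $k$ times gives $R/(R+k)$.

For the upper bound, suppose that $\tau\le h$ on the current polytope, where $0<h\le1$. Then

$$a_j:=1-\mu_j-\tau/h\ge0$$

is a split cut. For $\mu_j\le0$ this is clear, and for $\mu_j\ge1$ it follows from (4) and $u_j/h\ge1$. Add these cuts for all $j$. Since $\sum_ia_i=q(1-\tau/h)$, we obtain

$$-\mu_j=a_j-\frac1q\sum_{i\in D}a_i\le\frac{q-1}q\,a_j .$$

By (4), term $j$ implies $\tau\le-u_j\mu_j$. Therefore $\tau\le\frac{q-1}q\sum_ju_ja_j$ is a disjunctive cut. At a mixed-integer point with $\tau>0$, all $\mu_j$ vanish, and this cut reads $\tau\le R(1-\tau/h)$. Hence $\tau\le\Psi(h)$ is now an integrality cut.

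For the lower bound, use integer variables $0\le y_1,\dots,y_q\le q$ and a continuous variable $0\le t\le1$. Define the disjunction and the remaining constraints of $P$ by

$$\mu_j:=y_j-y_q\ \ (j<q),\qquad\mu_q:=-\sum_{j<q}\mu_j,\qquad s_j:=1-t+u_j\mu_j\le u_j . \tag{13}$$

By Lemma 2.4, the monoidal cut is $t\ge1$, and the instance is normalized.

We work in the slice $y_q=q-1$, where $(\mu_1,\dots,\mu_q,t)$ determines a point affinely. For $0\le h\le1$, let $p(h)$ be the point with all $\mu_i=0$ and $t=1-h$. It is a mixed-integer point of $P$ with $\tau=s_1=\dots=s_q=h$. Let $x^j$ be the point with $t=1$, $\mu_j=1-q$, and $\mu_i=1$ for $i\ne j$. It is feasible and has $s_j=-(q-1)u_j$.

Suppose that $p(h)\in P_k$. The weighted average of $p(h)$ and $x^j$ with weights $(q-1)u_j$ and $h$ lies in $P_k$ and has $s_j=0$. Adding up these weights over $j$ gives a point of $\mathcal D(P_k)$ in which $p(h)$ has weight $qR$ and each $x^j$ has weight $h$. This point is $p(\Psi(h))$, so $p(\Psi(h))\in P_{k+1}$. Since $p(1)\in P_0$, the claim follows. □

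If all variables are integer, the violation can be rounded down after each round. This makes the process finite, but it can remain exponentially long.

**Corollary 5.2.** *Let $\Delta$ be a positive integer. Consider the normalized instances of type $(u,u)$ in which $J=\emptyset$ and $\Delta\bar\delta$ is integral. The worst-case number $K$ of rounds needed to derive the monoidal cut is the first index with $H_K=0$ in the sequence*

$$H_0:=\Delta,\qquad H_{k+1}:=\Bigl\lfloor\frac{\Delta R\,H_k}{\Delta R+H_k}\Bigr\rfloor .$$

*Moreover, $\min\{\Delta,\lfloor\sqrt{\Delta R}\rfloor\}\le K\le\min\{\Delta,\,2\sqrt{\Delta R}+1\}$.*

*Proof.* We have $H_{k+1}=\lfloor\Delta\,\Psi(H_k/\Delta)\rfloor$, and $\Delta\tau$ is integral at integer points. The previous proof thus gives $\operatorname{viol}(P_k)\le H_k/\Delta$.

Conversely, substitute $t=t'/\Delta$ in (13), with $t'$ integer. By Lemma 2.4, the monoidal cut is still $t\ge1$. The point $p(0)$ is feasible. Hence $p(h)\in P_k$ implies $p(h')\in\mathcal D(P_k)$ for all $0\le h'\le\Psi(h)$. By induction, $p(H_k/\Delta)\in P_k$.

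For the estimates, note that $H_k-H_{k+1}=\lceil H_k^2/(\Delta R+H_k)\rceil$. While $H_k>0$, this difference is at least one, and it equals one if $H_k\le\sqrt{\Delta R}$. The recursion is monotone in its initial value, so starting it at $\min\{\Delta,\lfloor\sqrt{\Delta R}\rfloor\}$ gives the lower bound. The upper bound follows because $H_k\le\Delta R/(R+k)\le\sqrt{\Delta R}$ for $k=\lceil\sqrt{\Delta R}\rceil$. □

For $q=2$ and $u=(1,1)$, this gives instances with three integer variables and encoding length $O(\log\Delta)$ that require $\lfloor\sqrt\Delta\rfloor$ or more rounds.

Finally, the three regimes of Section 3 persist for any number of terms.

**Theorem 5.3.** *Fix a type $(u,\ell)$ with $q\ge2$ terms, and let $\lambda:=\max_j\ell_j/u_j$.*

*(a) If $\lambda=0$, then $h_k(u,\ell)=0$ for $k\ge1$.*

*(b) If $0<\lambda<1$, then $h_k(u,\ell)=2^{-\Theta(k)}$.*

*(c) If $\lambda=1$, then $h_k(u,\ell)=\Theta(1/k)$.*

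*The constants in (b) and (c) depend on the type.*

*Proof.* In case (a), Lemma 2.2 and $s_j\ge0$ show that $\tau\le s_j$ at all mixed-integer points of $P$. These inequalities hold on $P_0$, so $\tau\le0$ on $\mathcal D(P_0)$.

For the lower bounds in (b) and (c), choose two indices, one of which attains $\lambda$. Take the instance of Theorem 3.4 for these two terms, and set $d_j=0$ for the others. This changes neither $\mathcal D$ nor, by Lemma 2.4, the monoidal cut. Now apply Corollary 3.5. The upper bound in (c) follows from Theorem 5.1.

It remains to prove the upper bound in (b). Let $G$ denote the geometric mean on $\mathbb R^D_+$, and let $\mathbf 1$ be the all-ones vector. Since $G$ is concave and homogeneous,

$$C_k:=\{(t,e)\in\mathbb R_+\times\mathbb R^D_+:\ G(e+t\mathbf 1)\ge\lambda^{-k/q}\,t\}$$

is a convex cone. For $t>0$, its condition reads $G(e/t+\mathbf 1)\ge\lambda^{-k/q}$. So membership is preserved if $e$ is increased or if $t$ is decreased to a nonnegative value.

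Put $e_j(x):=s_j(x)-\tau(x)$, and write $\mu_j^\pm:=\max\{\pm\mu_j,0\}$. At every mixed-integer point of $P$,

$$e_j\ge u_j(\mu_j^+-\lambda\mu_j^-). \tag{14}$$

For $\mu_j\ge0$, this is (4). For $\mu_j\le-1$, it follows from $\tau\le0$ and $s_j\ge-\lambda u_j$.

We claim that $(\tau(x),e(x))\in C_k$ for every mixed-integer $x\in P_k$ with $\tau(x)>0$. For $k=0$, this follows from $e(x)\ge0$. Let $x$ be such a point of $P_{k+1}$. Since $x\in\mathcal D(P_k)$, it is a convex combination

$$x=\sum_{j\in D}\sum_{p}\omega_{jp}\,p\qquad\text{with}\qquad\sum_p\omega_{jp}\,s_j(p)\le0\quad\forall\,j\in D,$$

where $p$ runs over finitely many mixed-integer points of $P_k$. Define

$$t_j:=\sum_p\omega_{jp}\,\tau(p),\qquad e^j:=\sum_{p:\,\tau(p)>0}\omega_{jp}\,e(p)\ge0,\qquad \pi_i:=\sum_{j,p}\omega_{jp}\,\mu_i^-(p).$$

Since $\mu_i(x)=0$, the same value $\pi_i$ results if $\mu_i^-$ is replaced by $\mu_i^+$. Points with $\tau(p)>0$ do not contribute to $\pi_i$. Applying (14) to the other points gives

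$$0\ge t_j+e^j_j-\lambda u_j\pi_j,\qquad e_i(x)\ge\sum_{j\in D}e^j_i+(1-\lambda)u_i\pi_i . \tag{15}$$

Let $D':=\{j:t_j>0\}$. For $j\in D'$, the induction hypothesis and the properties of $C_k$ give $(t_j,e^j)\in C_k$. Obtain $\tilde e^j$ from $e^j$ by adding $(\lambda^{-1}-1)(t_j+e^j_j)$ to entry $j$. This multiplies entry $j$ of $e^j+t_j\mathbf 1$ by $\lambda^{-1}$, so $(t_j,\tilde e^j)\in C_{k+1}$.

By (15), we have $e(x)\ge\sum_{j\in D'}\tilde e^j$. Also $\tau(x)\le\sum_{j\in D'}t_j$. Hence $(\tau(x),e(x))\in C_{k+1}$, which proves the claim.

Since $e(x)+\tau(x)\mathbf 1=s(x)\le u$, the claim implies $\operatorname{viol}(P_k)\le\lambda^{k/q}\,G(u)$. □

For two terms, Corollary 3.5 gives the exact rate in case (b). We have not determined this rate for three or more terms.
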